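\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of asymptotic normality for penalized splines\\ in generalized additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Yoshida and Naito on the joint asymptotic normality of ridge corrected penalized splines in a generalized additive model. The proof inverts only deterministic matrices and expands the score once, at an explicit point. It covers every spline degree and penalty order, and extends to undersmoothing. It also shows that the components must be centered, or shifted by explicit constants: without this correction the original statement is false.
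\end{abstract}

\section{Introduction}

In a generalized additive model (GAM), a known transform of the mean response is a sum
$$
\eta(x)=\eta_1(x_1)+\cdots+\eta_D(x_D)
$$
of unknown functions of one variable. Marx and Eilers (1998) fit all the components at once by maximizing a $B$-spline log-likelihood with a difference penalty and a small ridge penalty. Following Yoshida and Naito (2012b), hereafter YN, we call the result the ridge corrected penalized spline estimator (RCPS). The main theorem of YN, their Theorem 2, says that the fitted components at an interior point are asymptotically normal and independent, with explicit bias and variance. All our references to YN concern the arXiv version.

The local behavior of regression splines was described by Zhou et al.\ (1998) and Huang (2003), and that of univariate penalized splines by Claeskens et al.\ (2009), Kauermann et al.\ (2009) and Xiao (2019). Yoshida and Naito (2012a) treated additive least squares. Huang and Su (2021) obtained rates for concave likelihoods, and Cattaneo et al.\ (2024) obtained Bahadur representations for partitioning-based M-estimators. Limit laws for additive components are also known for two-step estimators (Horowitz and Mammen (2004), Wang and Yang (2007), Gregory et al.\ (2021)) and for smooth backfitting (Mammen et al.\ (1999), Yu et al.\ (2008), Kim and Choi (2026)). For the RCPS in a GAM, the argument of YN is the only one we know. It analyzes a random Kullback--Leibler projection, bounds the inverse of a random Hessian by induction on $D$, substitutes a Taylor expansion into its own remainder, and then evaluates conditional moments.

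The aim of this paper is to replace that argument by two observations. First, once a projection is added to remove the unidentified constants, the scaled population Hessian is a band matrix plus a matrix with entries $O(1/K)$, where $K$ is the number of knot intervals. One resolvent identity then describes its inverse for all $D$. Second, the score is very small at the solution of the linearized problem, so concavity places the RCPS next to that solution. No preliminary consistency result or maximal inequality is needed. The only probabilistic tools are Markov's inequality and Lyapunov's theorem.

The statement in YN needs some repair. The ridge penalty does not select the additive constants for which $E\eta_j(X_j)=0$, so the uncentered components can be inconsistent. We prove the stated limit, with the same bias and variance, for the centered components, and determine exactly when it holds without centering. We also make explicit a condition on the design density, and read the knot rate of YN as an exact order. Remarks 1 and 2 give a counterexample on each point.

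Several ingredients are known, although we prove what we use. The Bernoulli form of the approximation error is due to Barrow and Smith (1978), and its near orthogonality to splines to Agarwal and Studden (1980). The decay of inverse band matrices is classical (Demko et al.\ (1984)); Cattaneo et al.\ (2020) also derive it from a Neumann series. The lower bound for additive functions goes back to Stone (1985), and the size of the off-diagonal blocks is used by YN. Our resolvent step is a discrete relative of the passage from $L_2$ to uniform bounds in Mammen et al.\ (1999). Locating a maximizer near an approximate root is the Newton--Kantorovich idea, used for kernel GAMs by Yu et al.\ (2008), and we carry it out by convexity as in Hjort and Pollard (1993).

Section 2 defines the estimator and Section 3 states the results. Section 4 applies them to mixed models, and Section 5 discusses their scope. The proofs are in the Appendix.

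\section{Penalized spline estimator in a GAM}

\subsection{Generalized additive spline model}

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X\in[0,1]^D$ and $Y$ has conditional density
$$
\exp\{y\eta(x)-c(\eta(x))+h(y)\},\qquad \eta(x)=\sum_{j=1}^D\eta_j(x_j).
$$
Each $\eta_j$ has mean zero under the law $P$ of $X$. The cumulant function $c$ is convex, and equals $+\infty$ outside the natural parameter space. Put
$$
\varepsilon=Y-c'(\eta(X)),\qquad w=c''(\eta(X)),
$$
so that $\varepsilon$ has conditional mean $0$ and conditional variance $w$. We write $Pg$ for the expectation of $g$, $\Pn g$ for its sample mean, and $E_X$ for expectation given the design. The Euclidean norm is $|\cdot|$, and $C$ denotes positive constants independent of $n$.

Fix a degree $p\ge0$. Let $K=K_n$, $N=K+p$ and $\kappa_k=k/K$. The $B$-splines are $B_k(t)=\mathcal B(Kt-k+1)$, where $\mathcal B$ is the cardinal $B$-spline supported on $[0,p+1]$. All knot intervals are taken closed on the left, which matters only for $p=0$. Set
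$$
B(t)=(B_{-p+1}(t),\dots,B_K(t))^T,\qquad Z(x)=(B(x_1)^T,\dots,B(x_D)^T)^T,\qquad Z=Z(X).
$$
We use the following textbook facts (de Boor (2001)). The $B_k$ are nonnegative, sum to one, have integral $1/K$ over $\mathbb R$, and span the splines of degree $p$ with these knots. The $p+1$ of them that are nonzero on a given knot interval are linearly independent there. Applying the last fact on each interval gives
\begin{equation}\label{stab}
C^{-1}|v|^2\le K\int_0^1\{B(t)^Tv\}^2dt\le C|v|^2,\qquad v\in\mathbb R^N.
\end{equation}

\subsection{The ridge corrected penalized spline estimator}

Let $\Delta_m$ be the difference matrix of order $m\ge1$, and let $Q=\diag[\lambda_{jn}\Delta_m^T\Delta_m]_{j=1}^D$. The RCPS is $\hat\eta_j(t)=B(t)^T\hat b_j$, where $\hat b=(\hat b_1^T,\dots,\hat b_D^T)^T$ maximizes
$$
\ell(b)=\Pn\{YZ^Tb-c(Z^Tb)\}-\frac1{2n}b^T(Q+\gamma_nI)b .
$$
Its centered version is
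$$
\hat\eta_{j,c}(t)=\hat\eta_j(t)-\frac1n\sum_{i=1}^n\hat\eta_j(X_{ij}).
$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{DN}$ onto
$$
\mathcal N=\{(a_1\one^T,\dots,a_D\one^T)^T:\ a_1+\cdots+a_D=0\}.
$$
Every entry in block $j$ of $\Pi b$ equals the average entry of $b_j$ minus the average entry of $b$. Adding an element of $\mathcal N$ to $b$ changes neither $Z^Tb$ nor $Qb$. Hence $\Pi\hat b=0$ when $\gamma_n>0$. We also allow $\gamma_n=0$, and then choose the maximizer with $\Pi\hat b=0$. In both cases $\hat b$ is characterized as the maximizer of the concave function
\begin{equation}\label{F}
F(b)=K\Pn\{YZ^Tb-c(Z^Tb)\}-\frac12b^TMb,\qquad M=\frac Kn(Q+\gamma_nI)+\Pi .
\end{equation}

\section{Asymptotic theory}

Errors are measured on the scale $\tau=\sqrt{K/n}$.

\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item $P$ has a continuous, strictly positive density on $[0,1]^D$.
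\item Each $\eta_j$ is in $C^{p+1}[0,1]$. The range of $\eta$ lies in an open interval on which $c$ is finite and $c''>0$.
\item $K=o(n^{1/2})$ and $K^{-p-1}=O(\tau)$.
\item $\lambda_{jn},\gamma_n\ge0$, with $K\lambda_{jn}/n=O(\min\{1,\tau K^m\})$ and $K\gamma_n/n=o(\min\{\tau,K^{-1}\})$.
\end{enumerate}

A cumulant function is smooth on any open interval where it is finite. Thus $w$ is bounded away from $0$ and $\infty$, and each conditional moment of $\varepsilon$ is bounded. No separate moment condition is needed.

Assumptions 3 and 4 cover the tuning in Theorem 2 of YN. There $K\asymp n^{1/(2p+3)}$, so $\tau\asymp K^{-p-1}$, and their condition $\lambda_{jn}=O(n^{(p+m+1)/(2p+3)})$ reads $K\lambda_{jn}/n=O(\tau K^m)$. Their Assumption 5 is $\lambda_{jn}\Delta_m^T\Delta_m\prec\sum_iB(X_{ij})B(X_{ij})^T$, and taking traces gives $\lambda_{jn}(N-m)\le n$. Their Assumption 6, $\gamma_n=o(K^{-m}\max_j\lambda_{jn})$, gives $K\gamma_n/n=o(K^{-p-1})$.

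We next recall the bias and variance of YN. Let $\beta(t)={\rm Br}_{p+1}(t-\lfloor t\rfloor)$ be the periodic Bernoulli function. Let $b_0=(b_{10}^T,\dots,b_{D0}^T)^T$ be the Kullback--Leibler projection, that is, a maximizer of $\Pn\{c'(\eta)Z^Tb-c(Z^Tb)\}$. Define
\begin{gather*}
G_j=\int c''(\eta(x))B(x_j)B(x_j)^TdP(x),\qquad \Gamma_j=G_j+\frac{\lambda_{jn}}n\Delta_m^T\Delta_m,\\
b_{j,a}(t)=-\frac{\eta_j^{(p+1)}(t)\,\beta(Kt)}{K^{p+1}(p+1)!},\qquad
b_{j,\lambda}(t)=-\frac{\lambda_{jn}}nB(t)^T\Gamma_j^{-1}\Delta_m^T\Delta_mb_{j0},\\
\Bias_j(t)=b_{j,a}(t)+b_{j,\lambda}(t),\qquad
\psi_{jn}(t)=\frac1KB(t)^T\Gamma_j^{-1}G_j\Gamma_j^{-1}B(t).
\end{gather*}
Lemma \ref{spline} in the Appendix constructs explicit coefficients $b^*$, depending only on $\eta$, $p$ and $K$, with $B^Tb_j^*=\eta_j+b_{j,a}+o(\tau)$ uniformly. Define $\alpha_{jn}$ and $b^\circ$ by
$$
\Pi b^*=(\alpha_{1n}\one^T,\dots,\alpha_{Dn}\one^T)^T,\qquad b^\circ=b^*-\Pi b^* .
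$$

The solution of the linearized problem is $\bar b+u$, where
\begin{equation}\label{lin}
W=KP(wZZ^T),\quad A=W+M,\quad \bar b=A^{-1}KP(wZ\eta),\quad u=A^{-1}K\Pn(Z\varepsilon).
\end{equation}
The vector $\bar b$ is deterministic, and $u$ is a sum of independent centered vectors.

For $\nu>0$, call the coefficient of $B_k$ in any block \emph{$\nu$-interior} if $\nu\le k/K\le1-\nu$. For deterministic $v=v_n\in\mathbb R^{DN}$, write $v=o_*(\tau)$ if its entries are uniformly $O(\tau)$ and, for each $\nu>0$, its $\nu$-interior entries are uniformly $o(\tau)$. This implies $|v|=o(\tau\sqrt K)$.

\begin{proposition}\label{bias}
Under the Assumptions, $\bar b-b^\circ=o_*(\tau)$.
\end{proposition}

\begin{proposition}\label{root}
Under the Assumptions, $\hat b$ exists and is unique with probability tending to one, and
$$
|\hat b-\bar b-u|=O_P(\tau K/\sqrt n)=o_P(\tau).
$$
The same holds, with $u=0$, if every $Y_i$ is replaced by $c'(\eta(X_i))$.
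\end{proposition}

The whole remainder vector is therefore smaller than the fluctuation of one fitted value. This reduces the main theorem to a central limit theorem for $u$.

\begin{theorem}\label{clt}
Under the Assumptions, fix $x\in(0,1)^D$. Then $\psi_{jn}(x_j)$ is bounded away from $0$ and $\infty$, and
\begin{equation}\label{main}
\sqrt{\frac nK}\left[\frac{\hat\eta_{j,c}(x_j)-\eta_j(x_j)-\Bias_j(x_j)}{\sqrt{\psi_{jn}(x_j)}}\right]_{j=1}^D\ \stackrel d\longrightarrow\ N_D(0,I).
\end{equation}
Moreover, $b_{j,\lambda}(x_j)=o_P(\tau)$ and $\hat\eta_{j,c}(x_j)=\hat\eta_j(x_j)+\alpha_{jn}+o_P(\tau)$. Hence \eqref{main} also holds for $\hat\eta_j+\alpha_{jn}$, and it holds for $\hat\eta_j$ itself if and only if $\alpha_{jn}=o(\tau)$ for every $j$.
\end{theorem}

YN presuppose that $\psi_j(x_j)=\lim_n\psi_{jn}(x_j)$ exists. In that case the denominators in \eqref{main} can be removed, and the limit is their $N_D(0,\diag[\psi_j(x_j)])$. For $D=1$ we have $\alpha_{1n}=0$, so centering is unnecessary.

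YN reach normality through the conditional moments in their Theorem 1. We do not need these, but they follow from the same bounds.

\begin{corollary}\label{mom}
Suppose also that $K\asymp n^{1/(2p+3)}$ and $\gamma_n\ge n^{-C}$ for some $C$. Then
\begin{align*}
E_X\hat\eta_j(x_j)+\alpha_{jn}-\eta_j(x_j)&=\Bias_j(x_j)+o_P(K^{-p-1}),\\
\Cov_X(\hat\eta_j(x_j),\hat\eta_l(x_l))&=\frac Kn\psi_{jn}(x_j)1_{\{j=l\}}+O_P(n^{-1}+K^2n^{-3/2}).
\end{align*}
The last remainder is $o_P(K/n)$, and it is $O_P(n^{-1})$ if $p\ge1$.
\end{corollary}

\noindent{\bf Remark 1}\ \ The constants $\alpha_{jn}$ cannot be ignored. By Lemma \ref{spline},
$$
\alpha_{jn}\to\int_0^1\eta_j-\frac1D\sum_{l=1}^D\int_0^1\eta_l .
$$
Take $D=2$, design density $1/2+x_1$, $\eta_1(t)=t-7/12$ and $\eta_2=0$. Then $\hat\eta_1(x_1)\to\eta_1(x_1)+1/24$ in probability, contrary to Theorem 2 of YN as printed. A uniform design does not remove the problem. For $p=1$, $K\asymp n^{1/5}$, $\eta_1(t)=t^2-1/3$ and $\eta_2=0$, we get $\alpha_{1n}=1/(12K)+O(K^{-2})$, while $\tau\asymp K^{-2}$. The step that fails in YN is their Lemma 2: on $\mathcal N$ the inverse Hessian of $\ell$ is multiplication by $-n/\gamma_n$, which is not $O(K)$.

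\medskip
\noindent{\bf Remark 2}\ \ YN write $K=O(n^{1/(2p+3)})$ and state no condition on $P$. Neither can be taken literally. Components with identical covariates are not even identifiable. For less degenerate examples, take Gaussian responses, $D=m=1$, $p=0$, $\lambda_{1n}=1$ and $\gamma_n=1/n$. Up to $o_P(\tau)$, the RCPS is then the average response in a knot interval and $b_{1,\lambda}$ vanishes.
\begin{itemize}
\item[(a)] Let $P$ be uniform and $\eta_1(t)=t^2-1/3$. The mean of $\eta_1$ over the interval containing $t$ exceeds $\eta_1(t)+b_{1,a}(t)$ by at least $1/(12K^2)$. This dominates $\tau$ if $K\asymp n^{1/6}$.
\item[(b)] Let the density jump from $1/2$ to $3/2$ at $t=1/2$, let $\eta_1$ be linear with slope one, and let $K\asymp n^{1/3}$ be odd. Then $b_{1,a}(1/2)=0$, but the bias at $1/2$ is asymptotic to $1/(8K)\asymp\tau$.
\end{itemize}

\section{The mixed model representation}

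Equation (6) of YN writes the penalized quasi likelihood of a mixed model with variance components $\sigma_j^2$ as $\ell(b)$ plus a constant, with
$$
m=p+1,\qquad \lambda_{jn}=K^{2p}\sigma_j^{-2},\qquad \gamma_n=0 .
$$
If $K\asymp n^{1/(2p+3)}$ and $\sigma_j^{-2}=O(n^{2/(2p+3)})$, then Assumptions 3 and 4 hold. Since we allow $\gamma_n=0$, Theorem \ref{clt} applies directly and gives Theorem 3 of YN for the centered fits. Their penalty bias there has $G_j$ in place of $\Gamma_j$. It too is $o_P(\tau)$, by Step 3 of the proof of Theorem \ref{clt} with $\diag[KG_j]$ in place of $\Lambda$.

\section{Discussion}

The components decouple because every interaction between blocks, including the identifiability constraint, enters $A$ through entries of size $1/K$. This perturbation is not small in operator norm. It need not be, since it changes each entry of the inverse by only $O(1/K)$.

We have not treated boundary points, data-driven tuning, or heavy penalties with $K\lambda_{jn}/n\to\infty$. Exact moments are obtained only under the conditions of Corollary \ref{mom}, and not for all the sequences allowed in Theorem 1 of YN.

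\section*{Appendix}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and take $n$ large throughout. Let $\Lambda=\diag[K\Gamma_j]_{j=1}^D$. Two deterministic lemmas are needed.

\begin{lemma}\label{matrix}
The eigenvalues of $KG_j$, $\Lambda$ and $A$ lie in $[C^{-1},C]$. There is a fixed $\rho\in(0,1)$ such that, for $1\le k,l\le DN$,
$$
|(\Lambda^{-1})_{kl}|\le C\rho^{|k-l|},\qquad |(A^{-1}-\Lambda^{-1})_{kl}|\le C/K .
$$
Multiplication by $A^{-1}$, $\Lambda^{-1}$ or $KQ/n$ preserves the class $o_*(\tau)$.
\end{lemma}

\begin{lemma}\label{spline}
Extend each $\eta_j$ to a compactly supported $C^{p+1}$ function on $\mathbb R$. There are coefficients $b^*$ such that, uniformly in $k$ and in $t\in[0,1)$,
$$
b^*_{k,j}=\eta_j(\kappa_k)+o(1),\qquad B(t)^Tb_j^*=\eta_j(t)+b_{j,a}(t)+o(K^{-p-1}),\qquad \frac KnQb^*=o_*(\tau).
$$
\end{lemma}

\subsection*{Proof of Lemma \ref{matrix}}

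The eigenvalue bounds for $KG_j$ and $\Lambda$ follow from \eqref{stab} and $K\lambda_{jn}/n=O(1)$. The matrix $R=A-\Lambda$ is the sum of $\Pi$, $(K\gamma_n/n)I$ and the off-diagonal blocks of $W$. Entries of the last are at most $CK\int B_k\int B_l=C/K$. So all entries of $R$ are $O(1/K)$, and $\|A\|\le C$.

Given $b$, choose $v\in\mathcal N$ so that the splines $s_j=B^T(b_j-v_j)$ have a common integral $\theta$ over $[0,1]$. By \eqref{stab},
$$
K\int_{[0,1]^D}\{Z(x)^Tb\}^2dx=K\sum_j\int_0^1s_j^2+KD(D-1)\theta^2\ge C^{-1}|b-v|^2\ge C^{-1}|b-\Pi b|^2 .
$$
Hence $b^TAb\ge C^{-1}|b-\Pi b|^2+|\Pi b|^2$, which gives the lower bound for $A$.

Fix $C_0>1$ such that the eigenvalues of $\Lambda$ lie in $[C_0^{-1},C_0]$. Then
$$
\Lambda^{-1}=C_0^{-1}\sum_{i\ge0}(I-\Lambda/C_0)^i .
$$
The $i$th power has norm at most $(1-C_0^{-2})^i$, and its $(k,l)$ entry vanishes if $|k-l|>i\max(p,m)$. This proves the geometric decay. It follows that $S=R\Lambda^{-1}$ and $\Lambda^{-1}S$ have entries $O(1/K)$. In particular, the columns of $S$ have length $O(K^{-1/2})$. Every entry of
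$$
A^{-1}-\Lambda^{-1}=-\Lambda^{-1}S+S^TA^{-1}S
$$
is therefore $O(1/K)$.

The three matrices in the last assertion have entries $O(\rho^{|k-l|}+1/K)$, so their absolute row sums are bounded. If $\nu'<\nu$, a $\nu$-interior row has absolute sum at most $C\nu'+o(1)$ over the columns that are not $\nu'$-interior. Letting $n\to\infty$ and then $\nu'\to0$ proves the assertion. \hfill$\Box$

\subsection*{Proof of Lemma \ref{spline}}

We use a standard quasi-interpolant. By local linear independence there is a polynomial $\phi$ with $\int_0^1\phi(t)\mathcal B(t+l)dt=1_{\{l=0\}}$ for all integers $l$. The functional
$$
L_kg=\int_0^1\phi(t)\,g(\kappa_{k-1}+t/K)\,dt
$$
returns the $k$th coefficient of any spline, and $|L_kg|\le C\sup_{[\kappa_{k-1},\kappa_k]}|g|$. Put $g=\eta_j+b_{j,a}$ and $b^*_{k,j}=L_kg$. The first claim follows from $L_k1=1$.

For a knot $\kappa$, consider
$$
s(t)=\sum_{i=0}^{p+1}\frac{\eta_j^{(i)}(\kappa)}{i!}(t-\kappa)^i-\frac{\eta_j^{(p+1)}(\kappa)\,\beta(Kt)}{K^{p+1}(p+1)!}.
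$$
This is a spline of degree $p$, because the terms of degree $p+1$ cancel on each knot interval and $\beta\in C^{p-1}$ when $p\ge1$. By Taylor's theorem, $g-s=o(K^{-p-1})$ on $|t-\kappa|\le(p+1)/K$, uniformly in $\kappa$. So on $[\kappa,\kappa+1/K)$,
$$
B^Tb_j^*-g=\sum_kL_k(g-s)B_k-(g-s)=o(K^{-p-1}),
$$
which is the second claim.

Let $\Delta g(t)=g(t+1/K)-g(t)$ and $r=\min(m,p+1)$. The entries of $\Delta_qb_j^*$ are $L_k(\Delta^qg)$. Now $K^r\Delta^r\eta_j(t)$ is an average of the uniformly continuous function $\eta_j^{(r)}$ over $[t,t+r/K]$, and $\Delta b_{j,a}=o(K^{-p-1})$ by periodicity of $\beta$. Since $m\ge r$ and $2m>r$, we get uniformly
$$
\Delta^mg=O(K^{-r}),\qquad \Delta^{2m}g=o(K^{-r}).
$$
Thus all entries of $\Delta_m^T\Delta_mb_j^*$ are $O(K^{-r})$. Apart from the first and last $m$, they are entries of $\pm\Delta_{2m}b_j^*$, and so are $o(K^{-r})$. Finally, $(K\lambda_{jn}/n)K^{-r}=O(\tau)$ by Assumptions 3 and 4. \hfill$\Box$

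\subsection*{Proof of Proposition \ref{bias}}

For continuous $g$ on $[0,1]^D$ and any $j,l$, we have
\begin{equation}\label{osc}
K\int_{[0,1]^D} g(x)B_k(x_j)\beta(Kx_l)\,dx\to0\quad\text{uniformly in }1\le k\le K-p .
\end{equation}
To see this, freeze the argument $x_l$ of $g$ on each knot interval if $l\ne j$, and on the support of $B_k$ if $l=j$. This costs $o(1)$ by uniform continuity. The resulting integral is zero, because
$$
\int_{\mathbb R}\mathcal B(t)\beta(t)\,dt=\int_0^1\sum_i\mathcal B(t+i)\beta(t)\,dt=\int_0^1\beta(t)\,dt=0 .
$$
For the remaining $2p$ values of $k$, the expression in \eqref{osc} is bounded.

Since $\Pi b^\circ=0$ and $b^*-b^\circ\in\mathcal N$,
$$
A(\bar b-b^\circ)=KP\{wZ(\eta-Z^Tb^*)\}-\frac KnQb^*-\frac{K\gamma_n}nb^\circ .
$$
The first term is $o_*(\tau)$ by Lemma \ref{spline} and \eqref{osc}. The other two are $o_*(\tau)$ by Lemma \ref{spline} and Assumption 4. Now multiply by $A^{-1}$ and use Lemma \ref{matrix}. \hfill$\Box$

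\subsection*{Proof of Proposition \ref{root}}

\emph{Step 1: moments.} Let $W_n=K\Pn(wZZ^T)$. Since $|Z|^2\le D$,
\begin{equation}\label{frob}
E\|W_n-W\|_F^2\le CK^2/n\to0 .
\end{equation}
We may therefore restrict attention to the set $\mathcal D_n$ of designs for which $\|W_n-W\|_F$ is at most half the least eigenvalue of $A$. There $\|W_n\|\le C$ and $W_n+M\succeq A/2$.

If $v$ depends only on the design, then $v^Tu=\sum_ia_i\varepsilon_i$ with $a_i=(K/n)v^TA^{-1}Z(X_i)$, and
$$
\sum_ia_i^2\le C\tau^2v^TA^{-1}W_nA^{-1}v\le C\tau^2|v|^2 .
$$
Given the design, the $\varepsilon_i$ are independent and centered, with bounded moments. Expanding the power therefore gives, for each even $q$,
\begin{equation}\label{um}
E_X(v^Tu)^q\le C_q\tau^q|v|^q .
\end{equation}
In particular, $E_X|u|^2\le CK\tau^2\to0$.

\medskip
\emph{Step 2: the score at $\tilde b=\bar b+u$.} By Proposition \ref{bias} and Lemma \ref{spline}, the deterministic function $e=Z^T\bar b-\eta$ is uniformly $O(\tau)$. So there is a fixed $\delta>0$ such that, for $|b-\bar b|\le2\delta$, the values of $\eta$ and $Z^Tb$ lie in a fixed compact subinterval of the interval in Assumption 2. If $|u|\le\delta$, Taylor's theorem gives
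$$
c'(Z^T\tilde b)=c'(\eta)+w(e+Z^Tu)+\zeta,\qquad |\zeta|\le C\{\tau^2+(Z^Tu)^2\}.
$$
By \eqref{lin}, $M\bar b=-KP(wZe)$ and $Mu=K\Pn(Z\varepsilon)-Wu$. Substituting in the gradient of \eqref{F}, we obtain
$$
\nabla F(\tilde b)=-K(\Pn-P)(wZe)-(W_n-W)u-K\Pn(Z\zeta).
$$
For a unit vector $v$, the Cauchy--Schwarz inequality gives $|K\Pn(v^TZ\zeta)|^2\le C\|W_n\|K\Pn\zeta^2$. Hence $|\nabla F(\tilde b)|\le T$, where
$$
T=|K(\Pn-P)(wZe)|+|(W_n-W)u|+C\big[K\Pn\{\tau^4+(Z^Tu)^4\}\big]^{1/2}.
$$
On $\mathcal D_n$, each of the three terms has mean square $O(\tau^2K^2/n)$. For the first, this is the variance of a sample mean. For the second, apply \eqref{um} with $q=2$ to the rows of $W_n-W$, and then use \eqref{frob}. For the third, use \eqref{um} with $q=4$ and note that $K\tau^4=\tau^2K^2/n$. Thus
\begin{equation}\label{T}
E(T^21_{\mathcal D_n})\le C\tau^2K^2/n .
\end{equation}

\emph{Step 3: concavity.} On the ball $|b-\bar b|\le2\delta$ we have $-\nabla^2F(b)\succeq C^{-1}(W_n+M)\succeq\mu I$ for a fixed $\mu>0$. Suppose that $|u|\le\delta$ and $T<\mu\delta/2$, which holds with probability tending to one. On the sphere $|b-\tilde b|=\delta$,
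$$
F(b)-F(\tilde b)\le T\delta-\mu\delta^2/2<0 .
$$
So the concave function $F$ has a unique maximizer $\hat b$, and it lies inside this sphere. Since $\nabla F(\hat b)=0$, strong concavity gives
\begin{equation}\label{close}
|\hat b-\tilde b|\le T/\mu .
\end{equation}
The result follows from \eqref{T}. The argument is unchanged if every $\varepsilon_i$ is set to zero. \hfill$\Box$

\subsection*{Proof of Theorem \ref{clt}}

Let $z_j\in\mathbb R^{DN}$ have $B(x_j)$ in block $j$ and zeros elsewhere. Since $x_j$ is interior, the two Propositions and Lemma \ref{spline} give
\begin{equation}\label{exp}
\hat\eta_j(x_j)+\alpha_{jn}-\eta_j(x_j)-b_{j,a}(x_j)=z_j^Tu+o_P(\tau).
\end{equation}

\emph{Step 1: normality.} With $v_j=A^{-1}z_j$,
$$
\tau^{-1}z_j^Tu=\tau\sum_{i=1}^nv_j^TZ(X_i)\varepsilon_i ,
$$
and the covariances of these sums are $v_j^TWv_l$. By Lemma \ref{matrix}, $v_j$ and $\Lambda^{-1}z_j$ have bounded $\ell_1$ norms and differ entrywise by $O(1/K)$. The vector $\Lambda^{-1}z_j$ is supported in block $j$. The matrix $W$ has bounded absolute row sums, and its off-diagonal blocks have entries $O(1/K)$. Hence
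\begin{equation}\label{cov}
v_j^TWv_l=z_j^T\Lambda^{-1}W\Lambda^{-1}z_l+O(1/K)=\psi_{jn}(x_j)1_{\{j=l\}}+O(1/K).
\end{equation}
The eigenvalue bounds and $(p+1)^{-1}\le|B(x_j)|^2\le1$ show that $\psi_{jn}(x_j)\asymp1$. The fourth moments of the summands add up to $O(n\tau^4)=O(K^2/n)\to0$. By Lyapunov's theorem and the Cram\'er--Wold device,
$$
\big[z_j^Tu\big/\{\tau\psi_{jn}(x_j)^{1/2}\}\big]_{j=1}^D\stackrel d\longrightarrow N_D(0,I).
$$

\emph{Step 2: centering.} Let $z$ have $n^{-1}\sum_iB(X_{ij})$ in block $j$ and zeros elsewhere, so that $\hat\eta_j-\hat\eta_{j,c}=z^T\hat b$. By the Cauchy--Schwarz inequality, $|z|^2\le C\|W_n\|/K$. The two Propositions and \eqref{um} then give $z^T(\hat b-b^\circ)=o_P(\tau)$. Also
$$
z^Tb^\circ=-\alpha_{jn}+\frac1n\sum_{i=1}^n(\eta_j+b_{j,a})(X_{ij})+o(\tau).
$$
The sample mean here has variance $O(1/n)=o(\tau^2)$. Its expectation is $Eb_{j,a}(X_{1j})$, which is $o(\tau)$ on summing \eqref{osc} over $k$. Thus $z^T\hat b=-\alpha_{jn}+o_P(\tau)$.

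\medskip
\emph{Step 3: the penalty bias.} Up to an element of $\mathcal N$, the vector $b_0$ is the estimator computed from the responses $c'(\eta(X_i))$ with zero penalties. The two Propositions apply to that problem, with the same $b^*$. So, modulo $\mathcal N$,
$$
b_0=b^*+d+d',\qquad d=o_*(\tau),\qquad |d'|=o_P(\tau).
$$
Since $Q$ vanishes on $\mathcal N$, Lemmas \ref{matrix} and \ref{spline} give
$$
b_{j,\lambda}(x_j)=-z_j^T\Lambda^{-1}\frac KnQ\,(b^*+d+d')=o_P(\tau).
$$
Together with \eqref{exp}, the three steps prove the theorem. \hfill$\Box$

\subsection*{Proof of Corollary \ref{mom}}

Restrict attention to designs in $\mathcal D_n$ for which the first term of $T$ is at most $\tau$. These have probability tending to one. Since $K=O(n^{1/3})$, \eqref{um} and Minkowski's inequality give $E_X|u|^q\le C_qn^{-q/6}$ for even $q$. So the conditional probability that $|u|>n^{-1/10}$ decays faster than any power of $n$.

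If $|u|\le n^{-1/10}$, then $K\Pn(Z^Tu)^4\le C|u|^4$ shows that $T=o(1)$, and \eqref{close} holds. In every case $F$ is upper semicontinuous and strongly concave with modulus $K\gamma_n/n$. Thus $\hat b$ exists, and
$$
|\hat b-\bar b|\le 2n|\nabla F(\bar b)|/(K\gamma_n).
$$
The conditional fourth moment of this bound is at most a power of $n$. By the Cauchy--Schwarz inequality the event $|u|>n^{-1/10}$ is therefore negligible, and \eqref{T} yields
$$
E_X|\hat b-\bar b-u|^2=O_P(\tau^2K^2/n).
$$
The bias formula follows from $E_Xu=0$, Proposition \ref{bias} and $b_{j,\lambda}(x_j)=o_P(\tau)$. The covariance formula follows from $\Cov_X(z_j^Tu,z_l^Tu)=\tau^2v_j^TW_nv_l$, \eqref{frob}, \eqref{cov} and the Cauchy--Schwarz inequality. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agarwal, G. G. and Studden, W. J. (1980). Asymptotic integrated mean square error using least squares and bias minimizing splines. \emph{Ann. Statist.} 8, 1307--1325.
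\item Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. \emph{Quart. Appl. Math.} 36, 293--304.
\item Cattaneo, M. D., Farrell, M. H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. \emph{Ann. Statist.} 48, 1718--1741.
\item Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.
\item Claeskens, G., Krivobokova, T. and Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. \emph{Biometrika} 96, 529--544.
\item de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.
\item Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.
\item Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. \emph{Ann. Statist.} 49, 1514--1536.
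\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.
\item Horowitz, J. L. and Mammen, E. (2004). Nonparametric estimation of an additive model with a link function. \emph{Ann. Statist.} 32, 2412--2443.
\item Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Ann. Statist.} 31, 1600--1635.
\item Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. \emph{Ann. Statist.} 49, 3383--3407.
\item Kauermann, G., Krivobokova, T. and Fahrmeir, L. (2009). Some asymptotic results on generalized penalized spline smoothing. \emph{J. R. Stat. Soc. B} 71, 487--503.
\item Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.
\item Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.} 27, 1443--1490.
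\item Marx, B. D. and Eilers, P. H. C. (1998). Direct generalized additive modeling with penalized likelihood. \emph{Comput. Statist. Data Anal.} 28, 193--209.
\item Stone, C. J. (1985). Additive regression and other nonparametric models. \emph{Ann. Statist.} 13, 689--705.
\item Wang, L. and Yang, L. (2007). Spline-backfitted kernel smoothing of nonlinear additive autoregression model. \emph{Ann. Statist.} 35, 2474--2503.
\item Xiao, L. (2019). Asymptotic theory of penalized splines. \emph{Electron. J. Stat.} 13, 747--794.
\item Yoshida, T. and Naito, K. (2012a). Asymptotics for penalized additive $B$-spline regression. \emph{J. Japan Statist. Soc.} 42, 81--107.
\item Yoshida, T. and Naito, K. (2012b). Asymptotics for penalized splines in generalized additive models. arXiv:1208.3920.
\item Yu, K., Park, B. U. and Mammen, E. (2008). Smooth backfitting in generalized additive models. \emph{Ann. Statist.} 36, 228--260.
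\item Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. \emph{Ann. Statist.} 26, 1760--1782.
\end{list}
}

\end{document}
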